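# Stable Public Goods Provision in Random Directed Networks: A Reciprocity Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the public goods game on a large random directed network has an equilibrium that is stable under simultaneous best responses. We first show that an equilibrium is stable if and only if it is specialized and no directed cycle alternates between specialists and free-riders who rely on a single specialist. We then draw each link among $n$ players with probability $p$ and make each one-way link bidirectional with probability $r$, assuming that $d=np\to\infty$ and that $p$ is bounded away from 1. If $r=0$, then with high probability no equilibrium is stable. For $p\le 1/\ln n$, existence is governed by two sharp thresholds: $r$ must exceed $(\ln\ln d)/\ln d$, and $(1+r)d$ must exceed $\frac12\ln n$. We also find the critical reciprocity for larger $p$. In undirected random networks of growing mean degree, stable equilibria appear at mean degree $\frac12\ln n$.

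## 1 Introduction

Local public goods are often supplied by a few specialists while everyone else free-rides. Such an arrangement is a credible prediction only if it survives small mistakes. A follower with a single source of information starts searching when that source slackens, and her effort may lead other specialists to slacken in turn. Bramoullé and Kranton (2007) show that in undirected networks an arrangement is stable exactly when every free-rider has two specialists to draw on.

Huang, Sun, Xu and Zhao (2025) carry this model to directed networks, where specialized equilibria correspond to kernels. They point out that specialized equilibria exist in large random networks, that they persist when links are reciprocated, and that no other equilibria can be stable. These three facts suggest a question. Is any equilibrium of a large random network stable, and if not, how much reciprocity does stability take?

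We begin with an exact test for stability in an arbitrary digraph. Call a free-rider *dependent* if she benefits from only one specialist. A specialized equilibrium is stable if and only if no directed cycle alternates between specialists and dependent players. Reciprocating a link can therefore either create or destroy stability.

Our main result answers the question for random networks whose mean degree $d=np$ tends to infinity, with $p$ bounded away from 1. With independent links, with high probability there is no stable equilibrium. Now let each one-way link be reciprocated with probability $r$, and suppose $p\le1/\ln n$. Stable equilibria appear at
$$r=\frac{\ln\ln d+o(1)}{\ln d},$$
provided that $(1+r)d\ge(\frac12+\varepsilon)\ln n$. If $(1+r)d\le(\frac12-\varepsilon)\ln n$, they are absent. We obtain the corresponding threshold for denser networks and, for $p\le 1/\ln n$, the threshold for giving every free-rider any fixed number $h\ge2$ of specialists.

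This work is closest to the literature on kernels in random digraphs. Fernandez de la Vega (1990) and Tomescu (1990) prove that dense random digraphs have kernels. Gao (2017) allows a fixed proportion of mutual links and finds a phase transition for kernels, on the curve where the two directions of a link are independent. Marcus, Turner, Bunin and Derrida (2026) compute moments of the number of kernels at bounded degree. These existence and counting results do not address stability in the public goods game. In dense networks our transition occurs at a vanishing distance from Gao's curve, so fixed parameters cannot locate it.

For undirected graphs, stable equilibria correspond to 2-dominating independent sets. Nagy (2017) computes their expected number in a random graph and shows that it is large at edge probability $1/2$. We know of no earlier determination of the threshold for their existence.

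Our proof uses the weighted second moment method of Achlioptas and Peres (2004), with the weight that Dani and Moore (2011) designed for independent sets. The new ingredient is a correction to that weight which forces every free-rider to be covered while preserving her expected number of links to specialists. It yields existence with probability tending to one down to logarithmic degrees.

Section 2 sets out the model. Section 3 characterizes stable equilibria, Section 4 studies random networks, and Section 5 concludes. Proofs are in the appendices.

## 2 Model

The players $N=\{1,\dots,n\}$ are the nodes of a digraph $\mathbf G=(g_{ij})$ without loops. We write $i\to j$ if $g_{ij}=1$, and $N_i=\{j:i\to j\}$. In the game $\Gamma(\mathbf G)$, player $i$ chooses $e_i\ge0$ and receives
$$U_i(\mathbf e)=b\Big(e_i+\sum_{j\in N_i}e_j\Big)-ce_i. \tag{1}$$
The function $b$ is increasing and strictly concave, and units are chosen so that $b'(1)=c$. Best responses are $f_i(\mathbf e)=\max\{0,1-\sum_{j\in N_i}e_j\}$.

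A Nash equilibrium is *specialized* if each player is a *specialist* ($e_i=1$) or a *free-rider* ($e_i=0$). A *kernel of order $h$* is an independent set $K$ such that each player outside $K$ has at least $h$ out-neighbors in $K$. A *kernel* is a kernel of order 1. The sets of specialists of specialized equilibria are exactly the kernels (Huang et al. 2025, Theorem 1).

**Definition 1** (Bramoullé and Kranton 2007). An equilibrium $\mathbf e$ is *stable* if the sequence $\mathbf e^{(s+1)}=\mathbf f(\mathbf e^{(s)})$ converges to $\mathbf e$ from every nonnegative $\mathbf e^{(0)}$ sufficiently close to $\mathbf e$.

## 3 Characterization of Stable Equilibria

**Definition 2** (Dependence Digraph). Given a kernel $K$, a free-rider is *dependent* if she has exactly one out-neighbor in $K$, and *secure* otherwise. The nodes of the digraph $\mathbf H_K$ are the specialists and the dependent players. Its links are the links of $\mathbf G$, in either direction, between a specialist and a dependent player.

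**Theorem 1** (Stability and Dependence Cycles). *A Nash equilibrium is stable if and only if it is specialized and the digraph $\mathbf H_K$ of its kernel $K$ is acyclic.*

A small shortfall by a specialist leaves secure players unmoved. Dependent players make it up in full, which causes a shortfall among the specialists who benefit from them. The disturbance dies out exactly when it cannot return to its source.

That stable equilibria are specialized is Lemma 1 of Huang et al. (2025). Their Proposition 6 gives two sufficient conditions for stability: the kernel has order 2, or their elimination algorithm removes every player. The algorithm repeatedly removes players without out-neighbors together with their in-neighbors, and players without in-neighbors. Combining the two conditions gives an exact test.

**Corollary 1.** *A specialized equilibrium is stable if and only if the elimination algorithm empties the network obtained by deleting its secure players.*

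**Example 1.** Take the cycle $1\to2\to3\to4\to1$ and $K=\{1,3\}$. Here $\mathbf H_K$ is the whole cycle, so the equilibrium is unstable. Adding $2\to1$ makes player 2 secure and the equilibrium stable, although $K$ does not have order 2 and the algorithm removes nobody from $\mathbf G$. Adding $1\to4$ next destroys stability. Adding $4\to3$ restores it.

## 4 Equilibrium Stability in Random Networks

### 4.1 The Reciprocity Threshold

Let $\mathbf G(n,p)$ contain each directed link independently with probability $p$.

**Definition 3** (Random Partial Symmetrization). The network $\mathbf G(n,p,r)$ is obtained from $\mathbf G(n,p)$ by making each one-way link bidirectional, independently with probability $r$.

Both $p$ and $r$ may depend on $n$. We put $d=np$ and write *whp* for "with probability tending to 1 as $n\to\infty$". Throughout, $\varepsilon\in(0,\frac12)$ is fixed.

**Theorem 2** (Sparse Networks). *Suppose $d\to\infty$ and $p\le1/\ln n$.*

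*(i) If $r\ge\dfrac{\ln\ln d+\varepsilon}{\ln d}$ and $(1+r)d\ge(\frac12+\varepsilon)\ln n$, then whp $\Gamma(\mathbf G(n,p,r))$ has a stable equilibrium.*

*(ii) If $r\le\dfrac{\ln\ln d-\varepsilon}{\ln d}$ or $(1+r)d\le(\frac12-\varepsilon)\ln n$, then whp it has none.*

The degree condition is local. When it fails and reciprocity is above its threshold, some two players benefit from each other and from nobody else. Their division of effort cannot be stable.

The reciprocity condition is global. Specialists must be few enough to be mutually unlinked, yet numerous enough to cover almost everyone twice. Reciprocation improves coverage and leaves independent sets unchanged. For a candidate set of $k\approx(\ln d)/p$ specialists, let $y$ be the expected number of dependent players per specialist. The expected number of stable kernels of size $k$ is then roughly
$$\exp\big\{k\,[\,1+\ln y-y+r\ln d-\ln\ln d\,]\big\}. \tag{2}$$
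The maximum of $1+\ln y-y$ is zero, which explains the location of the threshold. Most of the proof is devoted to showing that this count predicts existence correctly.

**Theorem 3** (Dense Networks). *Suppose $1/\ln n\le p\le1-\varepsilon$. If*
$$r\ln n-\frac{-\ln(1-p)}{p}\,\ln\ln n$$
*tends to $+\infty$, then whp $\Gamma(\mathbf G(n,p,r))$ has a stable equilibrium. If it tends to $-\infty$, then whp the game has none.*

The cases $r=0$ and $r=1$ give the two standard random network models.

**Corollary 2** (Independent and Undirected Links).

*(i) If $np\to\infty$ and $p\le1-\varepsilon$, then whp every Nash equilibrium of $\Gamma(\mathbf G(n,p))$ is unstable.*

*(ii) Consider the undirected random graph with edge probability $q\le1-\varepsilon$, where $nq\to\infty$. Whp the game has a stable equilibrium if $nq\ge(\frac12+\varepsilon)\ln n$, and has none if $nq\le(\frac12-\varepsilon)\ln n$.*

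For fixed $p\in(0,1)$, specialized equilibria exist whp by the theorem of Fernandez de la Vega (1990). Part (i) says that all of them are unstable.

### 4.2 Kernels of Higher Order

The stable equilibria found in Theorems 2 and 3 are kernels of order 2. The wider class allowed by Theorem 1 thus does not lower either threshold. The same argument measures the reciprocity needed for further redundancy.

**Proposition 1** (Order and Reciprocity). *Fix $h\ge2$, and suppose $p\le1/\ln n$ and $(1+r)d\ge(\frac12+\varepsilon)\ln n$. Let*
$$r_h=\frac{(h-1)\ln\ln d-\ln (h-1)!}{\ln d}.$$
*Whp $\mathbf G(n,p,r)$ has a kernel of order $h$ if $r\ge r_h+\varepsilon/\ln d$, and has none if $r\le r_h-\varepsilon/\ln d$.*

Each additional specialist per free-rider requires reciprocating a further fraction of about $(\ln\ln d)/\ln d$ of the links. The degree condition is the same for every fixed $h\ge2$.

## 5 Discussion and Conclusion

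Existence and stability of specialized equilibria part ways in large random networks. Independent links with a fixed probability produce kernels but no stable ones. Once degrees are large enough, reciprocating a vanishing fraction of links restores stability. Although one reciprocated link can destabilize a given equilibrium, the aggregate effect is a single sharp transition.

We have not treated bounded mean degree, $p\to1$, or the interior of the two critical windows. Our existence proof is also nonconstructive. Whether players can reach these equilibria from a distant starting point by some decentralized process is a separate question.

## A Proofs in Section 3

### A.1 The Proof of Theorem 1

As in Bramoullé and Kranton (2007), we use that $\mathbf f$ reverses order. If $\mathbf e$ is an equilibrium and $\mathbf e^{(0)}\le\mathbf e$, then $\mathbf e^{(s)}\le\mathbf e$ at even dates and $\mathbf e^{(s)}\ge\mathbf e$ at odd dates.

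Suppose $\mathbf e$ is not specialized. If $0<e_i<1$, then $\sum_{j\in N_i}e_j=1-e_i\in(0,1)$, so some out-neighbor of $i$ also has effort in $(0,1)$. Hence such players contain a directed cycle. Lower each effort on it by a small $\eta>0$. By induction, every $i$ on the cycle plays at most $e_i-\eta$ at even dates and at least $e_i+\eta$ at odd dates. Thus $\mathbf e$ is unstable.

Suppose $\mathbf e$ is specialized and $\mathbf H_K$ has a cycle. Lower the specialists on the cycle by $\eta$. All free-riders play 0 at even dates. By induction, the dependent players on the cycle play at least $\eta$ at odd dates, and its specialists play at most $1-\eta$ at even dates. Again $\mathbf e$ is unstable.

Finally, suppose $\mathbf H_K$ is acyclic. Define the *level* of a node as the length of the longest path in $\mathbf H_K$ starting from it. By continuity, after a small enough perturbation all specialists play at least $1/2$ at dates $0,\dots,n$. Secure players therefore play 0 at dates $1,\dots,n+1$.

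The out-neighbors of a specialist are secure or of lower level, and the specialist of a dependent player is of lower level. By induction, a node of level $l$ plays her equilibrium effort at dates $l+2,\dots,n+1$. Levels are at most $n-1$, so $\mathbf e^{(n+1)}=\mathbf e$. ∎

### A.2 The Proof of Corollary 1

Delete the secure players and run the algorithm. A specialist is removed only when she has no in-neighbors or when they are removed with her. The remaining specialists therefore always form a kernel of the remaining network.

If $\mathbf H_K$ is acyclic and some players remain, the remaining part of $\mathbf H_K$ has a sink. This sink is a specialist with no remaining out-neighbors, so the algorithm continues until nobody is left.

If $\mathbf H_K$ has a cycle, no node of that cycle can be the first to be removed. Each has an in-neighbor and an out-neighbor on the cycle. Nor does any point to a player without out-neighbors: such a player is a specialist, and every specialist to whom the cycle points lies on it. ∎

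## B Proofs in Section 4

### B.1 The Proof of Theorems 2 and 3, Corollary 2 and Proposition 1

Fix $h\ge2$ and put
$$\theta=-\ln(1-p),\qquad \rho=\frac{\ln(1-pr)}{\ln(1-p)},\qquad \mu=n\theta,\qquad \Lambda=\ln\mu,$$
$$\Delta_h(\rho)=\rho\Lambda-(h-1)\ln\Lambda+\ln(h-1)!.$$
We always assume $\theta=O(1)$ and $\mu\to\infty$. Call the parameters *$h$-supercritical* if $\Delta_h(\rho)\to\infty$, or if $p\to0$ and $\liminf\Delta_h(\rho)>0$. Call them *$h$-subcritical* if the same holds for $-\Delta_h(\rho)$.

**Lemma 1.** *(a) For $h$-subcritical parameters, whp there is no kernel of order $h$. (b) For 2-subcritical parameters, whp there is no stable equilibrium. (c) If $(1+\rho)\mu\le(\frac12-\varepsilon)\ln n$, whp there is no stable equilibrium.*

**Lemma 2.** *For $h$-supercritical parameters with $(1+\rho)\mu\ge(\frac12+\varepsilon)\ln n$, whp there is a kernel of order $h$.*

Kernels of order 2 are stable by Theorem 1. Since $\rho$ increases with $r$, it suffices to translate the conditions on $\Delta_h$ for $r=O(\ln\Lambda/\Lambda)$.

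If $p\le1/\ln n$, then $\rho=(1+O(p))r$ and $\mu=(1+O(p))d$. Hence $\Delta_h(\rho)=(r-r_h)\ln d+o(1)$, and the lemmas give Theorem 2 and Proposition 1.

If $1/\ln n\le p\le1-\varepsilon$, then $\rho=(1+O(r))pr/\theta$ and $\Lambda=\ln n+O(\ln\ln n)$. Hence $\Delta_2(\rho)=(p/\theta)r\ln n-\ln\ln n+o(1)$, which gives Theorem 3.

Corollary 2 follows by taking $r=0$, and by taking $r=1$ with $q=2p-p^2$. ∎

Both lemmas use the following notation. For a set size $k$, let $\lambda=k\theta$ and
$$y=\frac{\mu\Lambda^{h-2}\mathrm e^{-(1+\rho)\lambda}}{(h-1)!},\qquad\text{so that}\qquad \Lambda-\ln\Lambda-\lambda=\ln y+\Delta_h(\rho)-\rho(\Lambda-\lambda). \tag{3}$$

### B.2 The Proof of Lemma 1

Let $\sigma=(1+\rho)\theta$. A given link is absent with probability $\mathrm e^{-\sigma}$. Both links of a pair are absent with probability $\mathrm e^{-2\theta}$, and different pairs are independent.

**Parts (a) and (b).** Here $\rho\Lambda=O(\ln\Lambda)$. The expected number of independent $k$-sets is at most
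$$(\mathrm en/k)^k\mathrm e^{-\theta k(k-1)}=\exp\{k[1+\Lambda-\ln\lambda-\lambda+\theta]\}. \tag{4}$$
Summing over $k$ shows that whp no kernel has $\lambda\ge\Lambda$.

If $\lambda\le\Lambda-\sqrt\Lambda$, an outsider has no out-neighbor in a given $k$-set with probability $\mathrm e^{-(1+\rho)\lambda}\ge2\Lambda^3/\mu$. The set is then a kernel with probability at most $\exp(-n\Lambda^3/\mu)$. There are $\exp(O(n\Lambda^2/\mu))$ such sets in all, so whp none is a kernel.

It remains to treat $\Lambda-\sqrt\Lambda\le\lambda\le\Lambda$, where $k\to\infty$ and $k=o(n)$. We exhibit, for each outsider $v$, an event $E_v$ that must fail.

For (a), let $E_v$ be the event that $v$ has exactly $h-1$ out-neighbors in $K$. Then
$$\Pr(E_v)=\binom{k}{h-1}(\mathrm e^\sigma-1)^{h-1}\mathrm e^{-\sigma k}\ge(1-o(1))\,ky/n.$$

For (b), suppose $K$ is a stable kernel, and let $K_1$ consist of $k_1=\lceil k/\sqrt\Lambda\rceil$ specialists of lowest level in $\mathbf H_K$. Let $E_v$ be the event that $v$ has exactly one out-neighbor in $K$, that this out-neighbor is outside $K_1$, and that some member of $K_1$ points to $v$. This event cannot occur, since that member of $K_1$ would have a higher level than the out-neighbor. There are $\mathrm e^{o(k)}$ choices of $K_1\subseteq K$, and for each fixed choice
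$$\Pr(E_v)=(k-k_1)(\mathrm e^\sigma-1)\mathrm e^{-\sigma k}\big(1-\mathrm e^{-(1-\rho)\theta k_1}\big)\ge(1-o(1))\,ky/n.$$

In both cases the events $E_v$ are independent of each other and of the links inside $K$. By (3) and (4), the expected number of kernels of size $k$ of the relevant kind is at most
$$\exp\{k[1+\ln y-(1-o(1))y+\Delta_h(\rho)+\theta+o(1)]\}\le\exp\{k[\Delta_h(\rho)+\theta+o(1)]\}.$$
Here we used $1+\ln y-(1-\eta)y\le-\ln(1-\eta)$. The last bracket is eventually below a negative constant, so the sum over $k$ tends to 0.

**Part (c).** By (b), passing to subsequences, we may assume $\rho\ge1/\Lambda$. Call a pair *closed* if each member is the only out-neighbor of the other. Any kernel $K$ contains exactly one member of a closed pair, and the pair is a cycle of $\mathbf H_K$. So a closed pair rules out stability.

The expected number of closed pairs is at least
$$\binom n2(1-\mathrm e^{-\rho\theta})\mathrm e^{-2\sigma n}\ge\tfrac15\rho\mu\, n^{2\varepsilon}\to\infty.$$
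Distinct overlapping pairs cannot both be closed. For disjoint pairs, the joint probability is $\mathrm e^{8\rho\theta}=1+o(1)$ times the product of the probabilities. Chebyshev's inequality gives a closed pair whp. ∎

### B.3 The Proof of Lemma 2

We construct nonnegative weights $L_K$ of mean one, each of which certifies a kernel of order $h$ when it is positive. We then show that their average has second moment $1+o(1)$.

Let $\kappa=((\mathrm e^\theta-1)/\theta)^{h-1}$, which is bounded and tends to 1 if $p\to0$. By supercriticality we can choose $\rho_0\le\rho$ such that $\Delta_h(\rho_0)$ is a positive constant and, for some fixed $\gamma>0$ and all large $n$,
$$1-2\theta+\Delta_h(\rho_0)\ge\kappa+\gamma.$$
Note that $\rho_0=O(\ln\Lambda/\Lambda)$ and $\mu\ge\frac14\ln n$.

**Step 1: A Poisson representation, and players of low degree.**

On each ordered pair $(u,v)$, including $u=v$, place an independent Poisson$(\theta)$ number of *arrows*, with independent uniform labels in $[0,1]$. An arrow is *reciprocated* if its label is at most $\rho$. For $u\ne v$, set $g_{uv}=1$ if there is an arrow from $u$ to $v$ or a reciprocated arrow from $v$ to $u$. Since $1-\mathrm e^{-\theta}=p$ and $1-\mathrm e^{-\rho\theta}=pr$, this generates $\mathbf G(n,p,r)$. An arrow is *early* if its label is at most $\rho_0$, and *late* otherwise. Early arrows are reciprocated.

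By the Chernoff bound, we can fix $\delta>0$ so small that $t=\lceil\delta\mu\rceil$ satisfies $\Pr(\mathrm{Poisson}(\nu)\le4t)\le\mathrm e^{-\nu+\varepsilon\mu/100}$ for all $\nu\le2\mu$. Call a player *weak* if she sends fewer than $2t$ late arrows. Call her *very weak* if she also receives fewer than $2t$ reciprocated arrows. These events have probabilities at most $\mathrm e^{-0.9\mu}\le n^{-0.22}$ and $n^{-1/2-\varepsilon/2}$ respectively, even if arrows to and from six given players are ignored. Whp:

- **(E1)** Every player sends at most $20\mu$ arrows and receives at most $20\mu$.
- **(E2)** There are at most $n^{0.8}$ weak players, and none if $\mu>2\ln n$.
- **(E3)** Each player is joined to weak players by at most 10 arrows.
- **(E4)** There are at most $n^{1/2-\varepsilon/4}$ very weak players, and no arrow joins two of them.

Property (E1) follows from the Chernoff bound, and the two counts from Markov's inequality. For the rest we may assume $\mu\le2\ln n$. Whp no pair or loop carries three arrows, since $n^2\theta^3\to0$. The expected number of players joined to five other weak players is at most $n(2\mu)^5n^{-1.1}\to0$, giving (E3). The expected number of arrows between distinct very weak players is at most $n^2\theta n^{-1-\varepsilon}\to0$.

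Let $V$ be the largest set in which every member sends at least $t$ late arrows into the set, and let $m=|V|$. For $v\notin V$, let $D_v$ count the reciprocated arrows from $V$ to $v$. Split $N\setminus V$ into $W=\{v:D_v\ge t\}$ and the remainder $Z$. Let $F$ consist of the members of $V$ joined to $Z$ by an arrow. By (E3), $V$ contains every player who is not weak, and every member of $Z$ is very weak.

Condition on $V$, the arrows sent from outside $V$, the numbers $D_v$ for $v\notin V$, and the arrows from $V$ to $Z$. Whp these data satisfy the following: $m\ge n-n^{0.8}$, the set $Z$ is independent, $|F|\le\sqrt n$, $D_v\le20\mu$ on $W$, and $V=N$ if $\mu>2\ln n$. Fix such data. All estimates below are uniform over them.

The identity of $V$ is determined by two conditions. Each member sends at least $t$ late arrows into $V$, and no larger set has this property. Given the first, the second depends only on arrows sent from outside $V$. The following objects are therefore conditionally independent.

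- The early arrows inside $V$ are Poisson with mean $\rho_0\theta$ on each ordered pair.
- Each $v\in V$ sends $D_v$ late arrows into $V$, where $D_v$ is Poisson$((1-\rho_0)\theta m)$ conditioned to be at least $t$. Their endpoints are independent and uniform in $V$.
- For each $v\in W$, the origins of her $D_v$ reciprocated arrows from $V$ are independent and uniform in $V$.

Call these endpoints or origins the *draws* of $v$. Every draw of $v$ other than $v$ itself is an out-neighbor of $v$. The event $D_v\ge t$ in the second item has unconditional probability at least $1-\mathrm e^{-\mu/2}$.

**Step 2: The weights.**

Use (3) with $\rho_0$ in place of $\rho$, and let $k$ be the least integer with $y\le1$. Then $y\ge\mathrm e^{-2\theta}$, $\lambda=\Lambda+O(\ln\Lambda)$ and $k\to\infty$. Put $\alpha=k/m\sim\Lambda/\mu$ and $\hat\alpha=\alpha/(1-\alpha)$. By (3),
$$1-\ln\alpha\ge\lambda+\kappa+\gamma-o(1). \tag{5}$$
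Also $|W|\Lambda^{O(1)}=o(k)$, because $W$ is empty unless $\mu\le2\ln n$.

For a $k$-set $K\subseteq V\setminus F$, let $\chi$ equal $1$ on $K$, $-\hat\alpha$ on $V\setminus K$, and $0$ on $W$. Thus $\sum_V\chi=0$. Following Dani and Moore (2011), define
$$\ell=\prod_{\text{early arrows }(u,w)\text{ in }V}(1-\chi(u)\chi(w)),\qquad \beta_v=\prod_{\text{draws }u\text{ of }v}(1-\chi(v)\chi(u)).$$
Then $\mathbb E\ell=1$ and $\mathbb E[\beta_v\mid D_v]=1$. The product of these weights vanishes if an arrow lies inside $K$.

We now add the correction. For $v\in(V\setminus K)\cup W$, define:

- $S$, the members of $K$ joined to $v$ by an early arrow, with $S=\emptyset$ for $v\in W$;
- $T$, the members of $K$ drawn by $v$;
- $a$, the number of draws of $v$ in $K$, counted with multiplicity.

Let $B=\{|S\cup T|<h\}$ and $C_i=\{a=|T|=i\}$. Write $\tilde{\mathbb P}$ and $\tilde{\mathbb E}$ for the law of the draws given $D_v$ and $S$, reweighted by $\beta_v$.

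Set $\xi_v=0$ if $v\in K$, if $|S|\ge h$, or if $D_v>20\mu$. Otherwise set
$$\xi_v=-\mathbf 1_B+c_1\mathbf 1_{C_h}+c_2\mathbf 1_{C_{h+1}},\qquad c_1=\frac{\tilde{\mathbb E}[(h+1-a)\mathbf 1_B]}{\tilde{\mathbb P}(C_h)},\quad c_2=\frac{\tilde{\mathbb E}[(a-h)\mathbf 1_B]}{\tilde{\mathbb P}(C_{h+1})}.$$
These coefficients give
$$\tilde{\mathbb E}\,\xi_v=\tilde{\mathbb E}[a\,\xi_v]=0. \tag{6}$$

To bound them, let $\pi=\tilde{\mathbb P}(a=0)$. Under $\tilde{\mathbb P}$ the draws are independent, and a vector of multiplicities $(a_u)_{u\in K}$ with sum $a$ has probability
$$\pi\,\frac{D_v(D_v-1)\cdots(D_v-a+1)}{D_v^{\,a}}\prod_{u\in K}\frac{\omega^{a_u}}{a_u!},$$
where $\omega=(1+O(\alpha))D_v/m$. Since $t\le D_v\le20\mu$, we have $\omega\asymp\theta=O(1)$ and $k\omega\asymp\Lambda$. For $U\subseteq K$ with $|U|\le h+1$, it follows that both $\tilde{\mathbb P}(T=U,\ a=|U|)$ and $\tilde{\mathbb E}[(1+a)\mathbf 1_{T=U}]$ are of order $\pi\omega^{|U|}$. Hence $\tilde{\mathbb P}(C_i)\asymp\pi\Lambda^i$ for $i=h,h+1$, while
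$$\tilde{\mathbb E}[(1+a)\mathbf 1_B]=O(\tilde{\mathbb P}(B))=O(\pi\Lambda^{h-1}).$$
So $c_1,c_2=O(1/\Lambda)$. The events $B$, $C_h$ and $C_{h+1}$ are disjoint, and therefore
$$-1\le\xi_v\le O(1/\Lambda),\qquad \tilde{\mathbb E}\,\xi_v^2\le(1+O(1/\Lambda))\,\tilde{\mathbb P}(B). \tag{7}$$

We also need a version of $\xi_v$ that depends on the draws only through $a$. Let $R$ be the event that $v$ draws a member of $K$ twice or draws a member of $S$. Outside $R\cap\{|T|\le h+1\}$, the variable $\xi_v$ equals
$$-\mathbf 1_{a+|S|<h}+c_1\mathbf 1_{a=h}+c_2\mathbf 1_{a=h+1}.$$
The multiplicity formula gives $\tilde{\mathbb E}[(1+a)\mathbf 1_R\mathbf 1_{|T|\le h+1}]\le\pi\Lambda^{O(1)}/k$. Changing $c_1$ and $c_2$ in the last display by at most $\Lambda^{O(1)}/k$ therefore produces a function $\xi_v^*$ of $a$ that satisfies (6). It vanishes for $a>h+1$, and
$$|\xi_v^*|\le\Lambda^{O(1)},\qquad |\xi_v-\xi_v^*|\le\Lambda^{O(1)}\,(\mathbf 1_R+1/k)\,\mathbf 1_{|T|\le h+1}. \tag{8}$$
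In the cases where we set $\xi_v=0$, set $\xi_v^*=0$ too.

Finally, let
$$L_K=\ell\prod_{v\in V\cup W}\beta_v(1+\xi_v)\ge0.$$
Conditioning on the early arrows and using (6) gives $\mathbb EL_K=1$.

Suppose $L_K>0$ and (E1) holds. Then $K$ is independent, and every member of $(V\setminus K)\cup W$ has at least $h$ out-neighbors in $K$. Since $Z$ is independent and $K$ avoids $F$, the set $K\cup Z$ is a kernel of order $h$.

Let $X$ be the average of $L_K$ over all $k$-sets $K\subseteq V\setminus F$. Since $\Pr(X>0)\ge1/\mathbb EX^2$, it remains to prove $\mathbb EX^2\le1+o(1)$.

**Step 3: Pairs of sets.**

Fix $K$ and $K'$, and use primes for objects attached to $K'$. Let $x=|K\cap K'|/k$ and $\zeta=(x-\alpha)/(1-\alpha)\in[-\hat\alpha,x]$. Then $\sum_V\chi\chi'=m\hat\alpha\zeta$, and so
$$\mathbb E[\ell\ell']=\exp\{\rho_0\theta(m\hat\alpha\zeta)^2\},\qquad z_v:=\mathbb E[\beta_v\beta_v']=\mathbb E(1+s_v)^{D_v},\qquad s_v=\chi(v)\chi'(v)\hat\alpha\zeta.$$
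Since $s_v\ge-\hat\alpha^2$, we have $z_v\ge1-o(1)$.

The map $\nu\mapsto\Pr(\mathrm{Poisson}(\nu)\ge t)$ is a gamma distribution function and is log-concave. For $v\in V$, it follows that $\ln\mathbb E(1+s)^{D_v}$ is concave in $s$, and hence at most $s\,\mathbb ED_v$. Moreover $\mathbb ED_v=(1+O(\alpha))(1-\rho_0)\theta m$ and $\sum_Vs_v=m\hat\alpha^2\zeta^2$. Therefore
$$\mathbb E[L_KL_{K'}]\le\exp\{(1+O(\alpha))k\lambda\zeta^2\}\;\hat{\mathbb E}\prod_{v\in V\cup W}\Big(1+\frac{\Psi_v}{z_v}\Big), \tag{9}$$
where
$$\Psi_v=\mathbb E\big[\beta_v\beta_v'(\xi_v+\xi_v'+\xi_v\xi_v')\,\big|\,\text{early arrows}\big],$$
and $\hat{\mathbb E}$ averages over the early arrows reweighted by $\ell\ell'/\mathbb E[\ell\ell']$. Each factor in (9) is nonnegative. In the estimates of $\Psi_v$ we drop the subscript $v$ and hold the early arrows fixed.

Let $v\in V\setminus K$. Integrating a nonnegative function of her draws against $\beta\beta'$ gives at most twice its expectation when each $u\in V$ is drawn an independent Poisson number of times, with mean
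$$(1-\rho_0)\theta\,(1-\chi(v)\chi(u))(1-\chi'(v)\chi'(u)).$$
Indeed, $|s_v|\le\hat\alpha^2$, so the normalization and the conditioning on $D_v\ge t$ each contribute a factor $1+o(1)$. This mean is 0 if $u,v\in K'$, and is $(1+o(1))\theta$ otherwise.

Suppose the means on a set $U\subseteq K\cup K'$ are nonzero, and let $a_U$ count the draws in $U$. Summing over the set of members drawn gives, in this Poisson model,
$$\mathbb E\big[(1+a_U)\,\mathbf 1\{\text{at most }2h+2\text{ members of }U\text{ are drawn}\}\big]\le\mu^{-|U|/k+o(1)}. \tag{10}$$
If we also require that some member of $U$ be drawn twice, or that one of $O(1)$ prescribed members be drawn, the bound gains a factor $O(\theta)=\mu^{o(1)}/k$.

For $v\in V\setminus(K\cup K')$ with $D_v\le20\mu$, we have $\beta'=(1+\hat\alpha)^{a'}(1-\hat\alpha^2)^{D_v-a'}$. Hence $|\beta'-1|\le\mu^{-1+o(1)}(1+a')\beta'$. In the Poisson model, $a'$ is at most $a$ plus the number of draws in $K'\setminus K$, which has mean $O(\Lambda)$ and is independent of the draws in $K$. So (8) and (10) with $U=K$ give
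$$\mathbb E\big[\beta\,|\beta'-1|\,|\xi|\big]\le\mu^{-2+o(1)},\qquad \mathbb E\big[\beta\,|\beta'-1|\,|\xi-\xi^*|\big]\le\mu^{-2+o(1)}/k. \tag{11}$$

**Step 4: Small overlaps, $x\le1/4$.**

Let $I_j$ and $I_j'$ indicate that the $j$th draw of $v$ lies in $K$ and in $K'$. Given $D_v$, the pairs $(I_j,I_j')$ are independent, and each has correlation $\zeta$. Expand a function $\phi$ of $I$ in the orthonormal basis $\prod_{j\in A}(I_j-\alpha)/\sqrt{\alpha(1-\alpha)}$, with coefficients $\phi_A$. Put
$$\|\phi\|^2=\mathbb E\sum_A2^{-|A|}\phi_A^2,$$
where the expectation is over $D_v$. Equivalently, $\|\phi\|^2=\mathbb E[\phi(I)\phi(I'')]$, where $I''$ is a copy of $I$ with coordinatewise correlation $1/2$.

The function $\phi=\beta\xi^*$ is symmetric in the $I_j$. By (6), its coefficients with $|A|\le1$ vanish. For any function $\psi$ of $I'$, the Cauchy–Schwarz inequality and $|\zeta|\le1/2$ give
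$$|\mathbb E[\beta\xi^*\psi]|=\Big|\mathbb E\sum_{|A|\ge2}\zeta^{|A|}\phi_A\psi_A\Big|\le4\zeta^2\,\|\beta\xi^*\|\,\|\psi\|. \tag{12}$$

We bound these norms for $v\in V\setminus K$. We have $|\beta\xi^*|\le\Lambda^{O(1)}\mathbf 1_{a\le h+1}$. Apart from the conditioning on $D_v\ge t$, the number of $j$ with $I_j=1$ or $I_j''=1$ is Poisson with mean $(\frac32+o(1))\Lambda$. It is at most $2h+2$ with probability at most $\mu^{-3/2+o(1)}$. Also $\|\beta'\|^2=\mathbb E(1+\chi'(v)^2\hat\alpha/2)^{D_v}$. Thus
$$\|\beta\xi^*\|\le\mu^{-3/4+o(1)},\qquad \|\beta'\|\le\mu^{1/4+o(1)}\ \ (v\in K'),\qquad \|\beta'-1\|\le\mu^{-1+o(1)}\ \ (v\notin K').$$

We have $\Psi_v=0$ on $K\cap K'$. Three cases remain.

*Case 1: $v\in V\setminus(K\cup K')$.* By (6),
$$\Psi_v=\mathbb E[\beta\xi(\beta'-1)]+\mathbb E[\beta'\xi'(\beta-1)]+\mathbb E[\beta\xi\,\beta'\xi'].$$
Replace $\xi$ and $\xi'$ by their starred versions. By (11), the first two terms change by at most $\mu^{-2+o(1)}/k$. By (8) and (10) with $U=K\cup K'$, the third changes by at most $\mu^{-7/4+o(1)}/k$. Then (12) gives $|\Psi_v|\le(\zeta^2+1/k)\mu^{-3/2+o(1)}$.

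*Case 2: $v\in K'\setminus K$, or symmetrically $v\in K\setminus K'$.* Here $\Psi_v=\mathbb E[\beta\xi\beta']$. By (8) and (10) with $U=K\setminus K'$, the replacement costs at most $\mu^{-3/4+o(1)}/k$. Then (12) gives $|\Psi_v|\le(\zeta^2+1/k)\mu^{-1/2+o(1)}$.

*Case 3: $v\in W$.* Here $\beta=\beta'=1$ and $\Psi_v=\mathbb E[\xi\xi']$. Since $\Pr(R)\le D_v^2k/m^2=O(\Lambda^2/k)$, (8) and (12) give $|\Psi_v|\le(\zeta^2+1/k)\Lambda^{O(1)}$.

These bounds hold for every configuration of early arrows. As $n=k\mu^{1+o(1)}$, they sum to $o(k\zeta^2+1)$. By (9),
$$\mathbb E[L_KL_{K'}]\le\exp\{(1+o(1))k\lambda\zeta^2+o(1)\}\qquad(x\le1/4). \tag{13}$$

**Step 5: Large overlaps, $x>1/4$.**

By (7), every factor in (9) is at most $1+O(1/\Lambda)$. The factors with $v\in K\cup K'\cup W$ therefore contribute at most $\mathrm e^{o(k)}$.

Under $\hat{\mathbb E}$, the numbers of early arrows on different ordered pairs are still independent Poisson variables. Each remaining factor depends only on the early arrows between $v$ and $K\cup K'$, so these factors are independent. Using $\xi\xi'\le(\xi^2+\xi'^2)/2$ with (6), (7) and (11), we get
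$$\Psi_v\le(\tfrac12+o(1))\big(\mathbb E[\beta\mathbf 1_B]+\mathbb E[\beta'\mathbf 1_{B'}]\big)+\mu^{-2+o(1)}.$$

Average $\mathbb E[\beta\mathbf 1_B]$ under $\hat{\mathbb E}$, and drop the conditioning on $D_v\ge t$ at the cost of a factor $1+o(1)$. For each $u\in K$, the number of early arrows between $u$ and $v$ plus the number of times $v$ draws $u$ is then Poisson with mean $(1+O(\alpha))(1+\rho_0)\theta$. These counts are independent, and $B$ says that fewer than $h$ of them are positive. Since $\alpha\lambda\to0$ and $\rho_0\to0$,
$$\hat{\mathbb E}\,\mathbb E[\beta\mathbf 1_B]\le(1+o(1))\binom k{h-1}(\mathrm e^\theta-1)^{h-1}\mathrm e^{-(1+\rho_0)\lambda}=(1+o(1))\,\kappa yk/n.$$
The same bound holds for $K'$. As $y\le1$ and $0<\zeta\le x$, (9) yields
$$\mathbb E[L_KL_{K'}]\le\exp\{k[\lambda x^2+\kappa+o(1)]\}\qquad(x>1/4). \tag{14}$$

**Step 6: Averaging over pairs.**

Choose $K$ and $K'$ independently and uniformly among the $k$-subsets of $V\setminus F$, and let $m_0=m-|F|$. Then $J=kx$ is hypergeometric with mean $k\alpha_0$, where $\alpha_0=k/m_0$.

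Consider first $x\le1/4$, and put $Y=k\lambda(x-\alpha_0)^2\mathbf 1_{x\le1/4}$. Since $|F|\le\sqrt n$, we have $k\lambda(\alpha_0-\alpha)^2=O(\lambda\alpha^3)=o(1)$. The right side of (13) is therefore at most $\mathrm e^{2Y+o(1)}$. Also $\mathbb EY\le\lambda\alpha_0\to0$.

The Chernoff bound for hypergeometric variables (Janson, Łuczak and Ruciński 2000, Theorems 2.1 and 2.10) gives
$$\Pr(|x-\alpha_0|\ge u\alpha_0)\le2\mathrm e^{-k\alpha_0\varphi(u)},\qquad\varphi(u)=(1+u)\ln(1+u)-u.$$
The ratio $\varphi(u)/u^2$ is decreasing, and $\varphi(u)\ge u(\ln u-1)$. For $u\le1/(4\alpha_0)$ this implies
$$k\alpha_0\varphi(u)\ge4k(u\alpha_0)^2\Big(\ln\frac1{4\alpha_0}-1\Big)\ge3k\lambda(u\alpha_0)^2.$$
Hence $\Pr(Y\ge w)\le2\mathrm e^{-3w}$ for all $w>0$. Thus $\mathrm e^{2Y}$ is uniformly integrable and tends to 1 in probability. Small overlaps contribute at most $1+o(1)$ to $\mathbb EX^2$.

Now let $j=kx>k/4$, and let $\mathcal H(x)=-x\ln x-(1-x)\ln(1-x)$. Counting common $j$-subsets and using $j!\le\mathrm ek(k/\mathrm e)^j$ gives
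$$\Pr(J=j)\le\binom kj^2\Big/\binom{m_0}j\le\exp\{k[2\mathcal H(x)+x(\ln\alpha-1)+o(1)]\}.$$
By (5) and (14), the contribution of this $j$ is at most
$$\exp\{k[2\mathcal H(x)+(1-x)\kappa-x(1-x)\lambda-x\gamma+o(1)]\}.$$
In a small fixed neighborhood of $x=1$, the bracket is at most $-\gamma/2$. On the rest of $[\frac14,1]$ it tends uniformly to $-\infty$, because $\lambda\to\infty$. Large overlaps therefore contribute at most $k\mathrm e^{-\gamma k/2}=o(1)$.

We conclude that $\mathbb EX^2\le1+o(1)$, so $X>0$ whp. Since (E1) also holds whp, Step 2 gives a kernel of order $h$. ∎
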